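# Sharp Thresholds for Distributed Differentially Private Sign Selection under a Bit Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sign selection for an $s$-sparse vector in $\mathbb R^p$ when $m$ machines hold $n$ observations each and send $B$ bits each, on average, to a trusted server. The output must be $(\epsilon,\delta)$-differentially private with respect to all the data of any one machine. We determine, with its leading constant, the smallest signal at which the expected number of wrong signs can tend to zero. The results cover Gaussian means, and isotropic Gaussian linear regression with unknown noise level at most $\sigma$ and $n\gg(s+\log p)\log^2p$. With $\bar\epsilon=\min(\epsilon,1)$, they assume $s\log p\le B\le p^{1-c}$, polynomially many machines, $m\bar\epsilon\ge p^c(1+\sqrt{mB/p})$, and $\exp(-p^{o(1)})\le\delta\le\bar\epsilon/p$. When $mB\le p^{1-c}$, the threshold is
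$$\frac{\sigma}{\sqrt n}\Big\{\sqrt{2\log(\bar\epsilon p/B)}-\sqrt{2\log(\bar\epsilon m)}\Big\}$$
for any number of rounds. As a consequence, privacy and compression together can require polynomially more machines than either does alone. When $mB\gg p\log^2p$, privacy is free to first order. We also obtain the entire transition between these regimes, for one-round protocols and, if $s$ grows polynomially, for all interactive protocols. A randomly masked vote attains every one of these thresholds.

## 1 Introduction

Liu, Tu, Mao and Chen (2022) proposed to select the signs of a sparse parameter $\theta^*\in\mathbb R^p$ by a vote. The $N=mn$ observations are stored on $m$ machines, each machine submits a vector in $\{-1,0,1\}^p$, and a trusted server releases a private aggregate. They use the following notion of privacy.

**Definition 1** (Distributed group differential privacy). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DGDP if $\mathbb P\{\mathcal A(\mathbb X)\in E\}\le e^\epsilon\,\mathbb P\{\mathcal A(\mathbb X')\in E\}+\delta$ for all events $E$ and all datasets $\mathbb X,\mathbb X'$ that agree outside one machine. The value $\epsilon=\infty$ means no constraint.

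Their method has three aims: privacy for whole machines, short messages, and recovery of weak signals. They ask for a minimax theory of the minimal signal under DGDP. We develop such a theory with the message length included, so that the three aims can be weighed against each other. The competing procedures are arbitrary protocols.

**Definition 2** (Protocols). The machines take turns writing bits on a common board. Each bit depends on the writer's data, the board, and a random seed $U$ that is independent of the data and is not released. The board and $U$ determine who writes next, when to stop, and the output $\widehat Q\in\{-1,0,1\}^p$. A protocol is *one-round* if each machine writes one prefix-free message that depends only on its data and $U$. It is *admissible* if $\widehat Q$ is $(\epsilon,\delta)$-DGDP and the expected number of bits written is at most $mB$ under every distribution in the model.

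The parameter has at most $s$ nonzero entries, each of magnitude at least $\beta$. For noise level $\sigma$ we write $\mu=\sqrt n\beta/\sigma$. As in Butucea et al. (2018), the *risk* is the supremum over the model of $\mathbb E\sum_l\mathbb I\{\widehat Q_l\ne\mathrm{sgn}(\theta^*_l)\}$. We call $\mu^*$ the *sharp threshold* for a class of protocols if, for every fixed $\eta\in(0,1)$, the smallest risk in the class tends to zero at $\mu=(1+\eta)\mu^*$ and stays bounded away from zero at $\mu=(1-\eta)\mu^*$.

There are three difficulties. First, the two constraints interact, so separate lower bounds for privacy and for communication do not suffice. Second, the usual information inequalities for distributed protocols lose constant factors. Third, near the threshold a coordinate may receive only $O(\log p)$ votes, and noise of the customary size $\log(1/\delta)/\epsilon$ would change the constant or erase the signal.

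Our contributions are as follows. They hold under conditions (A1)–(A3) of Section 2.2, in the Gaussian models of Sections 3 and 4.

- We find the sharp threshold for admissible one-round protocols. For polynomially growing $s$, we also find it for all admissible protocols and show that two rounds attain it.
- We show that privacy and compression compound when $mB\le p^{1-c}$ and $\epsilon$ is polynomially small. In an example in Section 3, either constraint alone can be met with $p^{1/4+o(1)}$ machines, while the two together need about $p^{0.384}$.
- We give a voting procedure that attains these thresholds. Its privacy holds for arbitrary data, and its accuracy requires only a condition on the marginal law of each vote.

### 1.1 Related Works

Thakurta and Smith (2013) introduced stability methods for private support recovery. Gu and Cai (2026) obtain minimax rates for the minimal signal in centrally private sparse regression, and Butucea, Dubois and Saumard (2020) treat local privacy. These works, like the guarantees of Liu et al. (2022), impose no bit budget.

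Without privacy, Amiraz, Krauthgamer and Nadler (2021) showed that voting on the largest coordinates recovers a sparse mean with sublinear communication. The achievability half of formula (3) below with $\epsilon=\infty$ is essentially theirs, and they left its optimality open. Amiraz et al. (2022) and Fonseca and Nadler (2023) give related upper bounds for regression. Communication lower bounds for sparse problems, with unspecified constants, appear in Shamir (2014), Braverman et al. (2016) and Acharya et al. (2022). The last paper shows that interaction can save a logarithmic factor. The Fisher information of $2\log2$ per bit behind formula (4), and the use of extreme observations to attain it, are known from correlation estimation (Hadar and Shayevitz, 2019; Hadar et al., 2019).

Chen et al. (2023) study central privacy together with a bit budget for bounded means and frequencies. They show that secret sampling of coordinates amplifies privacy, so that the two costs simply add in those problems. We use their sampling idea, but for sign selection the costs do not add.

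Several other ingredients are borrowed. Charging privacy only to undecided coordinates follows Bun, Steinke and Ullman (2017) and Cohen and Lyu (2023). Truncating a likelihood ratio in a private lower bound follows Canonne et al. (2019). Lemma 4 adapts an argument of Braverman et al. (2016), and our tilting step is that of Shannon, Gallager and Berlekamp (1967).

### 1.2 Paper Organization and Notations

Section 2 presents the procedure and its general guarantees. Sections 3 and 4 treat means and regression, and Section 5 concludes. All proofs are in the Appendix.

Limits are taken as $p\to\infty$, and $\log$ is the natural logarithm. We write $\bar\epsilon=\min(\epsilon,1)$, $\bar\Phi$ for the standard normal upper tail, and $|\cdot|$ for the Euclidean norm. A probability is *negligible* if it is $O(p^{-A})$ for every fixed $A$. Positive constants $c,C$ do not depend on $p$ and may change from line to line.

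## 2 A Masked Vote Procedure for Private Sign Recovery

### 2.1 The Procedure

Machine $j$ computes local statistics $Z_{j1},\dots,Z_{jp}$ and forms the votes $V_{jl}=\mathrm{sgn}(Z_{jl})\mathbb I(|Z_{jl}|>t)$.

A *ballot* with parameters $(\gamma,\tau,\kappa)$, where $\tau>1/\kappa$, runs as follows. The seed supplies independent masks $A_{jl}\sim\mathrm{Bernoulli}(\gamma)$, and machine $j$ transmits $V_{jl}$ only if $A_{jl}=1$. The server computes
$$S_l=\sum_{j=1}^mA_{jl}V_{jl}+\xi_l,$$
where the $\xi_l$ are independent with density $\frac\kappa2e^{-\kappa|u|}$. The *verdict* $T_l$ is $0$ if $|S_l|<\tau-1/\kappa$, is $\mathrm{sgn}(S_l)$ if $|S_l|>\tau+1/\kappa$, and is $\perp$ (undecided) otherwise.

> **Algorithm 1** (Masked vote).
>
> **Input:** the votes; a rate $\gamma$ and a factor $H\ge1$ with $H\gamma\le1$; levels $\tau_1,\tau_2$; the privacy level $(\epsilon,\delta)$.
>
> 1. Put $K=\lceil\log(1/\delta)\rceil$ and $\kappa=\log\{1+\bar\epsilon/(10^4KH\gamma)\}$.
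> 2. Run a ballot with parameters $(\gamma,\tau_1,\kappa)$.
> 3. (Two-round version only.) On the coordinates with $T_l\neq0$, run a ballot with parameters $(H\gamma,\tau_2,\kappa)$, using fresh masks and noise. The final verdict is $0$ if either ballot gives $0$. Otherwise it is $\perp$ if either ballot gives $\perp$. Otherwise it is the second verdict.
>
> **Output:** $\widehat Q=0$ if more than $K$ final verdicts are $\perp$. Otherwise, the vector of final verdicts with $\perp$ replaced by $0$.

As in the vote of Liu et al. (2022), false votes of opposite signs cancel.

### 2.2 The Thresholds

Define
$$R=\frac{mB\log2}{p},\qquad L=\log(m\bar\epsilon).$$
Thus $R$ is the total budget per coordinate, in nats. We assume the following for constants $c_0>0$ and $\rho\in[0,1)$.

- **(A1)** $s=p^{\rho+o(1)}$, $\ s\log p\le B\le p^{1-c_0}$, and $m\le p^{O(1)}$.
- **(A2)** $0<\delta\le\bar\epsilon/p$ and $\log(1/\delta)=p^{o(1)}$.
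- **(A3)** $m\bar\epsilon\ge p^{c_0}(1+\sqrt R)$.

Let $c_\alpha(x)=\alpha\cosh x+1-\alpha-\cosh(\alpha x)$ and
$$F_{\rm one}(x)=\sup_{0<\alpha<1}\frac{c_\alpha(x)}{1-\alpha+\alpha\rho},\qquad F_{\rm int}(x)=\frac{\cosh x-1}{\rho}\quad(\rho>0).\tag{1}$$
For either function $F$, define $x^*>0$ and $\mu^*$ by
$$F(x^*)=\frac{L\log p}{R},\qquad \mu^*=\sqrt{2(L+x^*)}-\sqrt{2L}.\tag{2}$$
We denote the two resulting values by $\mu_{\rm one}$ and $\mu_{\rm int}$.

If $mB\le p^{1-c}$ for some $c>0$, both values are asymptotic to
$$\sqrt{2\log(\bar\epsilon p/B)}-\sqrt{2\log(\bar\epsilon m)}.\tag{3}$$
If $mB/(p\log^2p)\to\infty$, then
$$\mu_{\rm one}\sim\big(\sqrt{\log_2p}+\sqrt{\log_2s}\big)\sqrt{\frac p{mB}},\qquad\mu_{\rm int}\sim\sqrt{\frac{p\log_2s}{mB}}.\tag{4}$$
Both statements follow from (6) in the Appendix. Formula (2) also covers the transition at $mB\asymp p\log^2p$.

### 2.3 Theory of the Masked Vote

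**Theorem 1** (Privacy). *Let $\delta\in(0,1)$ and $\tau_1,\tau_2>1/\kappa$. Both versions of Algorithm 1 are $(\bar\epsilon,\delta)$-DGDP, for any rule by which a machine turns its own data into votes.*

Accuracy rests on the following condition, which places no restriction on the dependence between coordinates.

**Condition V$(\mu')$.** For every sequence $1\le t=O(\sqrt{\log p})$, the vote vectors agree, outside a negligible event, with i.i.d. vectors that satisfy the following bounds uniformly over $l$ and over the model.

- If $\theta_l^*=0$, then $\mathbb P(V_{jl}=1)=\mathbb P(V_{jl}=-1)\le(1+o(1))\bar\Phi(t)$.
- If $\theta^*_l\neq0$ and $\pi_\pm=\mathbb P\{V_{jl}=\pm\mathrm{sgn}(\theta_l^*)\}$, then $\pi_+\ge(1-o(1))\bar\Phi(t-\mu')$ and $\pi_-\le e^{-2t\mu'}\pi_+$.

**Theorem 2** (Sign consistency). *Assume (A1)–(A3) and fix $\zeta\in(0,1/10)$. Under Condition V$((1+5\zeta)\mu_{\rm one})$, the one-round version of Algorithm 1 can be tuned so that it is admissible and its risk tends to zero. If $\rho>0$, the same is true with at most two rounds under Condition V$((1+5\zeta)\mu_{\rm int})$.*

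## 3 Private Sign Selection of Mean Vector

Let the observations be i.i.d. $\mathcal N(\theta^*,\sigma^2I_p)$ with $\sigma$ known and any $n\ge1$. We take $Z_{jl}=\sqrt n\bar X_{jl}/\sigma$, where $\bar X_j$ is the sample mean on machine $j$.

**Theorem 3** (Sharp thresholds for the mean). *Assume (A1)–(A3).*

*(a) The sharp threshold for admissible one-round protocols is $\mu_{\rm one}$.*

*(b) If $\rho>0$, the sharp threshold for all admissible protocols is $\mu_{\rm int}$, and two rounds attain it.*

*(c) Suppose that $mB\le p^{1-c}$ for some $c>0$, and let $\rho\in[0,1)$. At $\mu=(1-\eta)\mu_{\rm one}$, with $\eta\in(0,1)$ fixed, every admissible protocol has risk at least $(1-o(1))s$.*

*The same statements hold if the model includes all covariance matrices with diagonal entries $\sigma^2$.*

The constant output $\widehat Q=0$ has risk $s$. In the regime of part (c), therefore, one round recovers all signs just above (3), while just below it no amount of interaction improves on ignoring the data.

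The quantity $L$ has a simple meaning. A short message is best spent on the most extreme local statistics. A private output, however, cannot rely on events that occur on far fewer than $1/\bar\epsilon$ machines. The highest usable voting level is therefore $t\approx\mu+\sqrt{2L}$, and $e^{x^*}$ is the likelihood ratio at that level.

**Example.** Take $s=1$, $\mu=\sqrt{(\log p)/2}$, $B=\lceil\log p\rceil$, $\epsilon=p^{-1/4}$, $\delta=p^{-2}$ and $m=p^a$. Without privacy, (3) shows that any $a>1/4$ suffices. With privacy but no bit budget, any $a>1/4$ again suffices: for $a$ near $1/4$, apply Theorem 3 with $B=p/m$. With both constraints, (3) gives the critical exponent
$$a=\frac14+\Big(\frac{\sqrt3}2-\frac12\Big)^2=0.3839\ldots$$

In contrast, the thresholds agree to first order with their non-private values if $\epsilon\ge p^{-o(1)}$ or if $mB\gg p\log^2p$.

The next result treats budgets that are too large for (A3). There privacy alone sets the rate.

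**Proposition 1.** *Assume (A1), (A2) and $p^{c_0}\le m\bar\epsilon\le p^{o(1)}\sqrt R$. For every fixed $\eta>0$, an admissible one-round protocol has vanishing risk at $\mu=p^\eta/(m\bar\epsilon)$. No admissible protocol has vanishing risk if $\mu=o(1/(m\bar\epsilon))$.*

## 4 Private Sign Selection of Linear Regression

Now let $Y=X^{\rm T}\theta^*+z$, where $X\sim\mathcal N(0,I_p)$ and $z\sim\mathcal N(0,\sigma_0^2)$ are independent. The noise level $\sigma_0\in(0,\sigma]$ is unknown, and the risk is the supremum over $\sigma_0$ as well. No upper bound on the coefficients is assumed.

Each machine splits its sample into parts of sizes $n_0$, $n_0$ and $n-2n_0$, with $n_0=o(n)$. On the first part it computes the least squares estimator $\hat\theta$ over $s$-sparse vectors. On the second it computes the mean squared residual $\hat\sigma^2$ of $\hat\theta$. On the third, with response vector $\mathbf Y$ and design columns $\mathbf X_k$, it computes
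$$Z_{jl}=\frac{\mathbf X_l^{\rm T}\big(\mathbf Y-\sum_{k\ne l}\hat\theta_k\mathbf X_k\big)}{\hat\sigma\,|\mathbf X_l|}.\tag{5}$$
Any pilot estimator with $|\hat\theta-\theta^*|^2=o(\sigma_0^2/\log p)$ outside a negligible event may replace $\hat\theta$.

**Theorem 4** (Sharp thresholds for regression). *Suppose that $(s+\log p)\log^2p=o(n)$. Then parts (a)–(c) of Theorem 3 and Proposition 1 hold for this regression model, under their stated conditions.*

These thresholds exceed the pooled rate $\beta\asymp\sigma\sqrt{\log p/N}$ by a power of $p$. Under our conditions, no protocol reaches the pooled rate with messages of at most $p^{1-c}$ bits. This applies in particular to sign vectors of sparse local Lasso fits.

## 5 Conclusion

Under (A1)–(A3), a masked vote is optimal to the leading constant for private sign selection with short messages, in both Gaussian models. Privacy enters the threshold only by replacing $\log m$ with $\log(m\bar\epsilon)$, while the total budget $mB$ keeps its full value. Several questions remain.

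- **Other losses.** Our lower bounds concern the expected number of wrong signs. We have not shown that the same constants are necessary for $\mathbb P\{\widehat Q=\mathrm{sgn}(\theta^*)\}\to1$.
- **Remaining regimes.** We do not determine the constant in Proposition 1, or the interactive threshold for $s=p^{o(1)}$ outside Theorem 3(c).
- **Adaptation and trust.** The tuning uses $s$, $\beta$ and $\sigma$. As in Definition 1, only the released vector is protected. The messages and the server's second-round requests are not.

## Appendix

We first record some properties of (1). The coefficient of $x^{2k}/(2k)!$ in $c_\alpha(x)/(1-\alpha+\alpha\rho)$ is $(\alpha-\alpha^{2k})/(1-\alpha+\alpha\rho)\in[0,2k-1]$. For $k=1$, its supremum over $\alpha$ is $(1+\sqrt\rho)^{-2}$. Also $c_{1/2}(x)=\cosh^2(x/2)-\cosh(x/2)$. It follows that both functions $F$ are continuous and strictly increasing, and that
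$$\begin{gathered}F(ux)\ge u^2F(x)\quad(u\ge1),\qquad ce^x\le F(x)\le Cxe^x\quad(x\ge1),\\ F_{\rm one}(x)\sim\frac{x^2}{2(1+\sqrt\rho)^2},\qquad F_{\rm int}(x)\sim\frac{x^2}{2\rho}\qquad(x\to0).\end{gathered}\tag{6}$$
By (2), $x^*=\mu^*\sqrt{2L}+\mu^{*2}/2$. Under (A1) and (A3), $L\asymp\log p$ and $x^*=O(\log p)$.

By passing to subsequences, it suffices to treat three cases: $x^*\to\infty$ (**Case A**), $x^*$ has a positive finite limit (**Case B**), and $x^*\to0$ (**Case C**).

When analysing verdicts, we let the second ballot run on all coordinates. This does not change any final verdict.

### A.1 Proof of Results in Section 2.3

**Proof of Theorem 1.** Let the two datasets differ on machine $j$, and condition on the masks of the other machines. Let $r_l$ be the law that the final verdict $T_l$ would have if machine $j$ cast no votes.

*Step 1: default verdicts.* We show that there are $d_l\in\{-1,0,1\}$ with
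$$b_l:=r_l(T_l\ne d_l)\le8\,r_l(\perp).\tag{7}$$

Consider one ballot. Let $D$ be the sum of the other machines' masked votes, and put $d=\mathrm{sgn}(D)\mathbb I(|D|>\tau)$. A verdict outside $\{d,\perp\}$ requires the noise to carry $D$ across one of the points $\pm\tau$ by more than $1/\kappa$. Given a crossing, the overshoot is exponential with rate $\kappa$. It exceeds $1/\kappa$ with probability $e^{-1}<1/2$, and otherwise the verdict is $\perp$. The two undecided intervals are disjoint, so $\mathbb P(T\notin\{d,\perp\})\le\mathbb P(T=\perp)$. This proves (7) for one round.

For two rounds, let $T',T''$ be the two independent verdicts, with defaults $d',d''$. If $d'=0$, then
$$\mathbb P(T\ne0)=\mathbb P(T'\neq0)\,\mathbb P(T''\ne0)\le2\,\mathbb P(T'=\perp)\,\mathbb P(T''\neq0)\le2\,\mathbb P(T=\perp).$$
The case $d''=0$ is symmetric. If both defaults are nonzero, each of $T',T''$ is nonzero with probability at least $1/2$. Hence
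$$\mathbb P(T\ne d'')\le2\,\mathbb P(T'=\perp)+2\,\mathbb P(T''=\perp)\le8\,\mathbb P(T=\perp).$$

*Step 2: the effect of the masks.* Put $g=3\bar\epsilon/(10^4K)$. In each ballot, machine $j$ shifts $S_l$ by at most one, and does so with probability at most $H\gamma$. It therefore multiplies the density of $S_l$ by a factor within $H\gamma(e^\kappa-1)=g/3$ of one. Under the two datasets, the verdict vectors thus have product laws $P=\prod_lP_l$ and $P'=\prod_lP_l'$, with $P_l/r_l$ and $P'_l/r_l$ in $[1-g,1+g]$.

*Step 3: two cases.* Suppose that $\sum_lr_l(\perp)\ge8K$. Under either law, the number of undecided coordinates has mean at least $4K$. By Chernoff's bound it is at most $K$ with probability at most $e^{-9K/8}\le\delta$. Both outputs are then $0$ with probability at least $1-\delta$, and the privacy inequality follows.

Otherwise, (7) gives $\sum_lb_l\le64K$. Under $P$, the number of non-default verdicts has mean at most $70K$, so it exceeds $420K$ with probability at most $2^{-420K}\le\delta$. Any verdict contributes at most $3g$ to $\log(P/P')$. A default verdict contributes at most $8gb_l$. Indeed, if $b_l\le1/2$, then $P_l(d_l)-P_l'(d_l)\le2gb_l$ and $P'_l(d_l)\ge1/4$. If $b_l>1/2$, then $3g\le8gb_l$. Outside an event of $P$-probability $\delta$, therefore,
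$$\log(P/P')\le(1260+512)gK\le\bar\epsilon.$$
Averaging over the other machines' masks completes the proof. $\square$

**Proof of Theorem 2.** Let $F,x^*,\mu^*$ refer to the version under study, and put $\mu'=(1+5\zeta)\mu^*$. Losses and message lengths are at most polynomial in $p$, so we may ignore the negligible event in Condition V.

*Step 1: tuning.* Given $t$ and $\gamma$, define
$$q=\bar\Phi(t),\qquad x=t\mu'-\mu'^2/2,\qquad\lambda=2m\gamma q,\qquad\bar\lambda=2(1-\zeta)R/t^2.$$
Since $\bar\Phi(t-\mu')\ge qe^x$, Condition V gives $\pi_+\ge(1-o(1))qe^x$ and $\pi_-\le e^{-2x}\pi_+$.

In Cases A and B, take
$$t=\mu'+\sqrt{2(1-\zeta)L},\qquad\gamma=\min\{\bar\lambda/(2mq),\ \bar\epsilon e^{-\zeta L/2}\}.$$
Then $x\ge(1-\zeta)(1+5\zeta)x^*\ge(1+3\zeta)x^*$ and $qe^x\asymp e^{-(1-\zeta)L}/t$.

In Case A, we have $\lambda e^x/\log p\to\infty$. If the first term attains the minimum, this follows from $\bar\lambda\asymp\log p/F(x^*)$ and (6). If the second does, it follows from $\lambda e^x\asymp e^{\zeta L/2}/t$.

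In Case B, the first term is $p^{o(1)}\bar\epsilon e^{-\zeta L}$ and attains the minimum. Hence $\lambda=\bar\lambda\sim R/L$.

In Case C, take $t^2=c_0\log p$ and $\gamma=\bar\lambda/(2mq)$. Then $q=p^{-c_0/2+o(1)}$, and (A1) gives $\gamma\le p^{-c_0/2+o(1)}$. Moreover $x\to0$ and $\lambda x^2\sim(1-\zeta)(1+5\zeta)^2Rx^{*2}/L$.

By (6), in Cases B and C we have
$$\lambda F(x)\ge(1+3\zeta)\log p,\qquad\lambda x^2\asymp\log p.\tag{8}$$

In all cases $\gamma\to0$, and for any constant $H$,
$$\min(x,1)/\kappa\to0.\tag{9}$$
To see (9), note that $K=p^{o(1)}$, so $\kappa\to\infty$ in Cases A and B. In Case C, (A3) and $\lambda x\le p^{o(1)}\sqrt R$ give
$$x/\kappa\le Cx(1+K\gamma/\bar\epsilon)\le Cx+p^{c_0/2+o(1)}\sqrt R/(m\bar\epsilon)\to0.$$

*Step 2: a joint tail bound.* Consider a ballot with parameters $(\gamma,\tau,\kappa)$, and call $l$ *bad* if its verdict differs from $\mathrm{sgn}(\theta^*_l)$. Take $y,y'\in(0,x]$, both bounded. Let
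$$a_0=y\tau-\lambda(\cosh y-1),\qquad a_1=\lambda\{\cosh x-\cosh(x-y')\}-y'\tau.$$
Let $J$ be a set of bounded size with $k_0$ null and $k_1$ non-null coordinates. We claim that
$$\mathbb P(\text{all }l\in J\text{ are bad})\le C\exp(-k_0a_0-k_1a_1),\tag{10}$$
provided each $\lambda$ in $a_0,a_1$ is multiplied by a suitable factor $1+o(1)$.

Put $u_l=\pm y$ for null $l$, and $u_l=-y'\mathrm{sgn}(\theta_l^*)$ otherwise. Let $\chi_l=e^{u_lV_{1l}}-1$. The masks are independent and the $\chi_l$ are bounded, so
$$\mathbb E\exp\Big(\sum_{l\in J}u_lA_{1l}V_{1l}\Big)=\mathbb E\prod_{l\in J}(1+\gamma\chi_l)\le\exp\Big\{\gamma\sum_{l\in J}\big(\mathbb E\chi_l+C\gamma\,\mathbb E\chi_l^2\big)\Big\}.$$
For null $l$, symmetry gives $\mathbb E\chi_l\le(2+o(1))q(\cosh y-1)$ and $\mathbb E\chi_l^2\le C\,\mathbb E\chi_l$. For non-null $l$,
$$-\mathbb E\chi_l=(1-e^{-y'})(\pi_+-e^{y'}\pi_-)\ge(1-e^{-y'})(1-e^{y'-2x})\pi_+.$$
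The right side is at least $cy'^2\pi_+\ge c\,\mathbb E\chi_l^2$. It is also at least $(2-o(1))q\{\cosh x-\cosh(x-y')\}$.

The quadratic terms are thus of relative size $O(\gamma)=o(1)$. By (9), the Laplace noise and the margin $1/\kappa$ contribute bounded factors. Markov's inequality and a union bound over the signs of the $u_l$ give (10).

*Step 3: the levels.* In Case A, use one round with $y=y'=1$ and $\tau_1=\lambda e^x/8$. Both exponents in (10) are then at least $\lambda e^x/10\gg\log p$.

In Cases B and C, the factors $1+o(1)$ change the exponents by $o(\log p)$, by (8).

For one round, (8) provides a fixed $\alpha\in(0,1)$ with $\lambda c_\alpha(x)\ge(1+2\zeta)(1-\alpha+\alpha\rho)\log p$ for large $p$. Take $y=\alpha x$ and $y'=(1-\alpha)x$, and choose $\tau_1$ so that $a_0=(1+\zeta)\log p$. The identity $(1-\alpha)a_0+\alpha a_1=\lambda c_\alpha(x)$ gives $a_1\ge\{\rho+\zeta(1-\alpha)\}\log p$.

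For two rounds, use the same $y,y'$ in the first ballot, with a small fixed $\alpha>0$ and $\tau_1=\lambda\sinh y$. Then
$$a_0\ge\lambda y^2/2\ge c\log p,\qquad a_1\ge\lambda(\cosh x-1)-C\alpha\lambda x^2\ge(1+2\zeta)\rho\log p.$$
In the second ballot, $\lambda$ is replaced by $H\lambda$. Take $y=y'=x/2$ and $\tau_2=H\lambda\sinh(x/2)$. Both exponents are at least $H\lambda x^2/8$, which exceeds $3\log p$ for a large constant $H$.

In every ballot $y\tau\ge c\log p$. By (9), $\tau>1/\kappa$ for large $p$, so Theorem 1 applies.

*Step 4: risk.* For one round, let $M$ be the number of bad coordinates. The risk is at most $\mathbb EM+s\,\mathbb P(M>K)$. By (10), there is $c>0$ such that $\mathbb E\binom Mk\le p^{-ck}$ for each fixed $k$ and large $p$. Since $K\to\infty$, taking $k=1$ and then $k>2/c$ shows that the risk is at most a negative power of $p$.

For two rounds, the second ballot has a bad coordinate with probability at most $p^{-2+o(1)}$. If it has none, every wrong final verdict belongs to a non-null coordinate that was bad in the first ballot. The preceding argument applies to the number of these.

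*Step 5: bits.* Each machine encodes its masked votes with a prefix code for the i.i.d. law $(q,1-2q,q)$. A string of $k$ votes, of which $k'$ are nonzero, costs at most $2+\{k'\log(1/q)+3kq\}/\log2$ bits. Since $\log(1/q)\sim t^2/2$ and $\lambda\le\bar\lambda$, the expected length of a first message is at most
$$2+(1-\zeta+o(1))B+C\gamma s\log p=(1-\zeta+o(1))B.$$

A null coordinate enters the second ballot only if its first tally, without machine $j$, has absolute value at least $\tau_1-1/\kappa-1$. This event is independent of $V_{jl}$ and has probability $o(1)$, by the calculation in Step 2. The second message therefore has expected length at most $2+o(HB)+CH\gamma s\log p=o(B)$. $\square$

### A.2 Proof of the Upper Bounds in Sections 3 and 4

For $u\ge\mu'$, we have $\bar\Phi(t-u)\ge\bar\Phi(t-\mu')$ and $\bar\Phi(t+u)\le e^{-2tu}\bar\Phi(t-u)$. In the mean model, Condition V$(\mu')$ therefore holds for every $\mu'\le\mu$, whatever the correlations. Theorem 2 with $\zeta=\eta/10$ gives the upper bounds in Theorem 3.

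For regression, choose $n_0=o(n)$ with $(s+\log p)\log^2p=o(n_0)$, and let $d=\hat\theta-\theta^*$. On the first subsample, the least squares inequality bounds $|\mathbf Xd|$ by twice the largest projection of the noise onto the span of $2s$ columns. Outside an event of probability $e^{-cn_0}$, all submatrices with $2s$ columns have least singular value at least $\sqrt{n_0}/2$. A union bound for chi-square variables then gives
$$|d|^2\le C\sigma_0^2(s\log p+u)/n_0$$
with probability at least $1-e^{-u}-e^{-cn_0}$.

Let $u/\log p\to\infty$ slowly. Outside a negligible event, we obtain $|d|^2=o(\sigma_0^2/\log p)$. Chi-square concentration likewise gives $\hat\sigma^2=\sigma_0^2\{1+o(1/\log p)\}$ and $|\mathbf X_l|^2\sim n$. Replace $V_{jl}$ by zero when one of these bounds fails.

Given the first two subsamples and $\mathbf X_l$, the statistic (5) has the law of
$$\frac{\sigma_l}{\hat\sigma}\Big\{\frac{\theta_l^*|\mathbf X_l|}{\sigma_l}+\mathcal N(0,1)\Big\},\qquad\sigma_l^2=\sigma_0^2+\sum_{k\ne l}d_k^2.$$
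The vote is thus a Gaussian vote at a level $t'=t\{1+o(1/\log p)\}$. Its mean is zero or has magnitude at least $(1-o(1))\mu$.

Take $\mu=(1+\eta)\mu^*$ and $\mu'=(1+\eta/2)\mu^*$. Then $\bar\Phi(t')\sim\bar\Phi(t)$, $\bar\Phi(t'-\mu')\sim\bar\Phi(t-\mu')$, and $(1-o(1))t'\mu\ge t\mu'$. Condition V$(\mu')$ follows by averaging, and Theorem 2 applies.

### A.3 Proof of the Lower Bounds in Sections 3 and 4

We treat the two models together. Privacy is used only through the following lemma.

**Lemma 1.** *Let $P$ and $G$ be laws for one machine's data with $P\ge(1-\Delta)G$. For an $(\epsilon,\delta)$-DGDP algorithm and any event $E$ concerning its output,*
$$P^{\otimes m}(E)\ge(1-\Delta\bar\epsilon)^m\,G^{\otimes m}(E)-m\Delta\delta.$$

*Proof.* Fix the laws of all machines but one. Let $\phi(w)$ be the probability of $E$ when that machine holds $w$. Privacy gives $\phi(w')\ge(1-\bar\epsilon)\phi(w)-\delta$ for all $w,w'$. Writing $P=(1-\Delta)G+\Delta G'$, we get $\int\phi\,dP\ge(1-\Delta\bar\epsilon)\int\phi\,dG-\Delta\delta$. Apply this to each machine in turn. $\square$

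From now on, put
$$\mu=(1-\eta)\mu^*,\qquad\zeta=\eta/2,\qquad x=(1+\zeta)\big(\mu\sqrt{2L}+\mu^2/2\big).$$
Then $(1-\eta)^2x^*\le x\le(1-\zeta)x^*$ and $\mu^2=O(\log p)$. By (2) and (6), $\mu\ge c\min\{L^{-1/2},\sqrt{\log p/R}\}$. Hence (A3) gives $e^{-L}=o(\mu)$.

Fix a sign vector $v$ with $s-1$ nonzero entries, a coordinate $l$ outside its support, and $b=\pm1$. Let $P_0$ and $P_b$ be the laws of one machine's data under the parameters $\beta v$ and $\beta(v+be_l)$. In regression, their noise variances are $\sigma^2$ and $\sigma^2-\beta^2$, respectively.

For $k\notin\mathrm{supp}(v)$, let $W_k$ be column $k$ of the local data or design matrix. Let $\Xi$ consist of the other columns and, in regression, the response. Under $P_0$, the $W_k$ and $\Xi$ are mutually independent. The law of $\Xi$ is the same under $P_b$, and $\Lambda_b=dP_b/dP_0$ depends only on $(\Xi,W_l)$.

**Lemma 2** (Truncated alternatives). *There are a variable $Z=Z(\Xi,W_l)$, standard normal given $\Xi$ under $P_0$, a number $a=a(\Xi)\in[0,(1+o(1))\mu]$, and functions $g_b(\Xi,W_l)$ such that*
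$$\mathbb E_0(g_b\mid\Xi)=1,\qquad g_b\le2e^x,\qquad|\log g_b-\min(baZ,x)|\le\mu^2+o(\mu).\tag{11}$$
*Moreover, with $G_b=g_bP_0$, every event $E$ concerning the output of an admissible protocol satisfies*
$$P_b^{\otimes m}(E)\ge(1-o(1))\,G_b^{\otimes m}(E)-o(1/p).\tag{12}$$

*Proof.* In the mean model, $\log\Lambda_b=b\mu Z-\mu^2/2$, where $Z$ is the standardized column mean. We put $a=\mu$ and call all data *regular*.

In regression, let $r=\mu/\sqrt n$ and $\mathbf e=(\mathbf Y-\beta\mathbf Xv)/\sigma$. Under $P_b$, the conditional law of $W_l$ is $\mathcal N(br\mathbf e,(1-r^2)I_n)$. With $Z=W_l^{\rm T}\mathbf e/|\mathbf e|$ and $a=r|\mathbf e|/(1-r^2)$,
$$\log\Lambda_b=baZ-\frac{r^2(|W_l|^2+|\mathbf e|^2)}{2(1-r^2)}-\frac n2\log(1-r^2).$$
Call $\Xi$ regular if $|\mathbf e|^2/n$ is within $\iota$ of one, and call $W_l$ regular if $|W_l|^2/n$ is. If $\iota\to0$ slowly enough, irregular $\Xi$ has negligible probability. So does irregular $W_l$ given a regular $\Xi$, under both $P_0$ and $P_b$.

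In both models, regular data satisfy $a\sim\mu$ and $\log\Lambda_b=baZ-(\frac12+o(1))\mu^2$.

For irregular $\Xi$, reset $a=0$ and put $g_b=1$. For regular $\Xi$, let $\tilde g_b=\min(\Lambda_b,e^x)$ if $W_l$ is regular, and $\tilde g_b=\min(e^{baZ},e^x)$ otherwise. Put $g_b=\tilde g_b/\mathbb E_0(\tilde g_b\mid\Xi)$.

Under $P_b$, given a regular $\Xi$, the variable $bZ$ is normal with mean $(1+o(1))\mu$ and variance at most one. For regular data, $\Lambda_b>e^x$ forces it to exceed its mean by $(1+\zeta/2)\sqrt{2L}$. Since $e^x\le p^{O(1)}$, it follows that
$$|\mathbb E_0(\tilde g_b\mid\Xi)-1|\le\Delta:=2e^{-(1+\zeta)L}=o(\mu).$$
This proves (11).

On regular data, $(1-\Delta)g_b\le\Lambda_b$. Irregular data have negligible probability under $G_b$. Apply Lemma 1, with $2\Delta$ in place of $\Delta$, to $G_b$ conditioned on regularity. Since $m\Delta\bar\epsilon\to0$ and $\delta\le\bar\epsilon/p$, we obtain (12). $\square$

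The next two lemmas bound the evidence that a given amount of information can carry. Define the convex functions
$$f_*(u)=u-1-\log u,\qquad f_\alpha(u)=\alpha u+1-\alpha-u^\alpha\quad(0<\alpha<1).$$
Each satisfies $f(e^u)=u^2h(u)$, where $h(u)=\int_0^1\omega(z)e^{zu}\,dz$. The weight is $\omega(z)=1-z$ for $f_*$ and $\omega(z)=\min(\alpha,z)-\alpha z$ for $f_\alpha$. In particular, $h$ is nonnegative, increasing and convex.

Fix $\Xi$, and let $P$ be the law of $W_l$ under $P_0$. For another law $\nu$, write
$$k=\mathrm{KL}(\nu\|P),\qquad\bar g_b=\mathbb E_\nu g_b.$$
We repeatedly use the variational inequality $\mathbb E_\nu\psi\le k+\log\mathbb E_Pe^\psi$.

**Lemma 3** (Sharp information bound). *In Cases B and C there are $w_1(\nu),w_{-1}(\nu)\ge0$ with $w_1+w_{-1}\le2(1+\zeta)k$ such that, for $b=\pm1$ and every $f\in\{f_*\}\cup\{f_\alpha\}$,*
$$f(\bar g_b)\le\mu^2\{w_bh(x)+w_{-b}h(-x)+o(1)k\},\qquad(\log\bar g_b)^2\le C\mu^2k.$$
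*The bounds are uniform in $\nu$, $f$ and $\Xi$.*

*Proof.* Here $x$ is bounded and $\mu\to0$, so the error in (11) is $o(\mu)$. Taking $\psi=Z^2/(2+\zeta)$ shows that $\mathbb E_\nu Z^2\le2(1+\zeta)k$ whenever $k$ exceeds a constant $k_0=k_0(\zeta)\ge1$.

Suppose first that $k>k_0$. Let $\chi$ be $aZ/x$ clipped to $[-1,1]$, and let $u=\min(baZ,x)$. Since $h$ is increasing and convex,
$$f(e^u)\le a^2Z^2h(b\chi x)\le a^2Z^2\Big\{\frac{1+b\chi}2h(x)+\frac{1-b\chi}2h(-x)\Big\}.$$
The derivative of $z\mapsto f(e^z)$ is at most $C|z|$ in absolute value for $z\le x+1$. Hence $f(g_b)\le f(e^u)+o(\mu^2)(1+|Z|)$. Jensen's inequality now gives the first claim, with $w_{\pm1}=\mathbb E_\nu\{Z^2(1\pm\chi)/2\}$.

For the second claim, use $\mathbb E_\nu\log g_b\le\log\bar g_b\le\bar g_b-1$. Both outer terms are at most $C\mu(1+\mathbb E_\nu|Z|)$ in absolute value.

Suppose next that $k\le k_0$. Write $g_b=1+baZ+\psi$, so that $\mathbb E_P\psi=0$. We have $|\min(baZ,x)-baZ|\le a^2Z^2/x$ and $x\ge\mu\sqrt{2L}$. By (11), therefore, $|\psi|\le o(\mu)(1+Z^2)$.

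A centered variable bounded in absolute value by $1+Z^2$ has log moment generating function at most $Cz^2$ for $|z|\le1/4$. The variational inequality thus gives $|\mathbb E_\nu\psi|\le o(\mu)(\sqrt k+k)$. It also gives $|\mathbb E_\nu Z|\le\sqrt{2k}$. Consequently,
$$|\log\bar g_b|\le(1+o(1))\mu\sqrt{2k},\qquad f(\bar g_b)\le\mu^2k\{2h(0)+o(1)\}.$$
Since $2h(0)\le h(x)+h(-x)$, we may take $w_{\pm1}=k$. $\square$

**Lemma 4.** *In Case A, $f_*(\bar g_b)\le Ce^x\mu^2(1+\mu^2)k$.*

*Proof.* Drop the index $b$. By (11), $|\log g|\le C(\mu|Z|+\mu+\mu^2)$. Also $\mathbb E_\nu Z^2\le C(1+k)$. If $k>1$, the claim follows from $f_*(\bar g)\le\mathbb E_\nu f_*(g)\le e^x\,\mathbb E_\nu(\log g)^2$.

If $k\le1$, then $\log\bar g\ge-C(1+\mu^2)$, so
$$f_*(\bar g)\le C(1+\mu^2)\frac{(\bar g-1)^2}{\bar g+1}.$$
Let $\tilde P=\frac12(1+g)P$, $\tilde\nu=(1+g)\nu/(1+\bar g)$ and $\phi=d\nu/dP$. Then
$$\tfrac12(1+\bar g)\,\mathrm{KL}(\tilde\nu\|\tilde P)\le\mathbb E_{\tilde P}(\phi\log\phi-\phi+1)\le2e^xk.$$

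The variable $(g-1)/(g+1)$ has mean zero under $\tilde P$ and mean $(\bar g-1)/(\bar g+1)$ under $\tilde\nu$. Under $\tilde P$ it is sub-Gaussian with parameter $C\mu$. For $\mu\ge1$ this holds because it is bounded by one. For $\mu<1$ it holds because it is bounded by $C\mu(1+|Z|)$ and $g\le Ce^{2|Z|}$. The variational inequality gives
$$\Big(\frac{\bar g-1}{\bar g+1}\Big)^2\le C\mu^2\,\mathrm{KL}(\tilde\nu\|\tilde P).$$
Combining the three displays proves the lemma. $\square$

**Proof of the lower bounds in Theorems 3 and 4.**

*Step 1: factorization.* Fix $v$ and the seed $U$. Let $\Pi$ be the transcript and $O=(\Pi,\Xi_1,\dots,\Xi_m)$. The set of inputs that produce a given transcript is a product over the machines. Under $P_0^{\otimes m}$, the machines' data are therefore conditionally independent given $O$.

Let $\nu_j$ be the conditional law of $W_{jl}$ given $O$, and let $\bar g_{b,j}=\mathbb E_{\nu_j}g_b(\Xi_j,\cdot)$. Write $\mathsf P$ and $\mathsf G_b$ for the laws of $O$ under $P_0^{\otimes m}$ and $G_b^{\otimes m}$. Then
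$$\frac{d\mathsf G_b}{d\mathsf P}=\prod_j\bar g_{b,j},\qquad\mathbb E_0\bar g_{b,j}=1,\qquad\mathrm{KL}(\mathsf P\|\mathsf G_b)=\sum_j\mathbb E_0f_*(\bar g_{b,j}).\tag{13}$$
For a one-round protocol, the factors $\bar g_{b,j}$ are also independent under $\mathsf P$.

Put $I_l=\sum_j\mathbb E_0\mathrm{KL}(\nu_j\|P)=\sum_jI(W_{jl};O)$, where $I(\cdot\,;\cdot)$ is mutual information. The columns $W_{jl}$ are independent of each other and of the $\Xi_j$. Hence
$$\sum_{l\notin\mathrm{supp}(v)}I_l\le\text{entropy of }\Pi\le(\log2)\,\mathbb E_0\,\mathrm{length}(\Pi).$$
Choose $v$ and $l$ uniformly at random. The average of $I_l$ over $(v,l,U)$ is then at most $(1+o(1))R$.

*Step 2: reduction to a test.* Suppose that the risk tends to zero along a subsequence, and let $E=\{\widehat Q_l\ne0\}$. The average of $\mathsf P(E)$ is $o(1/p)$. For a uniform sign $b$, the coordinate $l$ is uniform on the support of $v+be_l$ given that vector. The average of $P_b^{\otimes m}(E^c)$ is therefore $o(1/s)$. By (12), so is the average of $\mathsf G_b(E^c)$.

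By Markov's inequality, some choice of $(v,l,U)$ satisfies
$$I_l\le(1+\zeta)R,\qquad\mathsf P(E)=o(1/p),\qquad\mathsf G_b(E^c)=o(1/s)\quad(b=\pm1).\tag{14}$$
Fix this choice. Data processing gives
$$\mathrm{KL}(\mathsf P\|\mathsf G_b)\ge(\rho-o(1))\log p,\qquad\mathrm{KL}(\mathsf G_b\|\mathsf P)\ge(1-o(1))\log p.\tag{15}$$

*Step 3: Case A.* We have $\mu^2\le\min\{x^2/(2L),2x\}$, and $R/L\le Ce^{-x^*}\log p$ by (6). Lemma 4 and (13) yield
$$\mathrm{KL}(\mathsf P\|\mathsf G_b)\le C(I_l/R)\,x^3e^{-\zeta x^*}\log p.\tag{16}$$
This is $o(\log p)$, which contradicts (15) if $\rho>0$.

For one-round protocols and any $\rho$, use independence and the bound $u\log u-u+1\le Cxf_*(u)$ for $0<u\le2e^x$. They give $\mathrm{KL}(\mathsf G_b\|\mathsf P)\le Cx^4e^{-\zeta x^*}\log p=o(\log p)$. This also contradicts (15).

*Step 4: Cases B and C, arbitrary protocols.* Choose $b$ so that $\sum_j\mathbb E_0w_b(\nu_j)\le\sum_j\mathbb E_0w_{-b}(\nu_j)$. This choice does not depend on $f$. Since $h(x)\ge h(-x)$, Lemma 3 gives
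$$\sum_j\mathbb E_0f(\bar g_{b,j})\le(1+\zeta)\mu^2I_l\{h(x)+h(-x)+o(1)\}.$$
Now $(1+\zeta)^2\mu^2\le x^2/(2L)$ and $Rx^2/L=O(\log p)$. Uniformly in $f$, we obtain
$$\sum_j\mathbb E_0f(\bar g_{b,j})\le\frac RL\cdot\frac{f(e^x)+f(e^{-x})}2+o(\log p).\tag{17}$$
The second fraction equals $\cosh x-1$ for $f_*$ and $c_\alpha(x)$ for $f_\alpha$. By (2) and (6), $(R/L)F(x)\le(1-\zeta)\log p$.

For $F=F_{\rm int}$, (13) and (17) give $\mathrm{KL}(\mathsf P\|\mathsf G_b)\le\{(1-\zeta)\rho+o(1)\}\log p$. This contradicts (15) and proves the lower bound in part (b).

*Step 5: Cases B and C, one round.* Let $F=F_{\rm one}$, $\Gamma=d\mathsf G_b/d\mathsf P$ and $\varphi(\alpha)=\log\mathbb E_0\Gamma^\alpha$. By independence,
$$\varphi(\alpha)=\sum_j\log\{1-\mathbb E_0f_\alpha(\bar g_{b,j})\}.$$
By Jensen's inequality, each expectation here is at most $\mathbb E_0f_\alpha(g_b)=O(\mu^2)$. So (17) gives, uniformly in $\alpha\in(0,1)$,
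$$-\varphi(\alpha)\le\{(1-\zeta)(1-\alpha+\alpha\rho)+o(1)\}\log p.\tag{18}$$

Let $\mathsf P_\alpha=\Gamma^\alpha e^{-\varphi(\alpha)}\mathsf P$ for $\alpha\in[0,1]$. The factors remain independent under $\mathsf P_\alpha$. They are bounded, so the second bound of Lemma 3 gives
$$\varphi''(\alpha)=\mathrm{Var}_{\mathsf P_\alpha}(\log\Gamma)\le C\mu^2I_l\le C\log p.$$
Put $D_0(\alpha)=\alpha\varphi'-\varphi$ and $D_1(\alpha)=D_0-\varphi'$. By Chebyshev's inequality, with $\mathsf P_\alpha$-probability tending to one,
$$\frac{d\mathsf P}{d\mathsf P_\alpha}=e^{-D_0(\alpha)+o(\log p)},\qquad\frac{d\mathsf G_b}{d\mathsf P_\alpha}=e^{-D_1(\alpha)+o(\log p)}.$$
Together with (14), this gives two implications for any fixed $c>0$:
$$\begin{aligned}D_0(\alpha)\le(1-c)\log p&\ \Longrightarrow\ \mathsf P_\alpha(E)\to0,\\ D_1(\alpha)\le(\rho-c)\log p&\ \Longrightarrow\ \mathsf P_\alpha(E^c)\to0.\end{aligned}\tag{19}$$

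Since $\mathsf P_1(E)=\mathsf G_b(E)\to1$, we must have $D_0(1)\ge(1-o(1))\log p$. Also $D_0(0)=0$ and $0\le D_0'=\alpha\varphi''\le C\log p$. Hence there is $\alpha>0$, bounded away from one, with $D_0(\alpha)=(1-\zeta/2)\log p$.

The identity $(1-\alpha)D_0+\alpha D_1=-\varphi$ and (18) give
$$\alpha D_1(\alpha)\le\{\alpha\rho-\zeta(1-\alpha)/2+o(1)\}\log p.$$
Both hypotheses of (19) thus hold at this $\alpha$. Then $\mathsf P_\alpha(E)$ and $\mathsf P_\alpha(E^c)$ both tend to zero, which is impossible. This proves the lower bound in part (a).

*Step 6: part (c).* Take $F=F_{\rm one}$. Here $x^*\ge c\log p$. The bound (16) holds for every $(v,l,U)$ and every protocol, so the average of $\mathrm{KL}(\mathsf P\|\mathsf G_b)$ tends to zero.

We may assume that the risk is at most $s$. The average of $\mathsf P(E)$ is then at most $s/(p-s+1)\to0$. By Pinsker's inequality, the average of $\mathsf G_b(E^c)$ tends to one. By (12), so does the average of $P_b^{\otimes m}(E^c)$. The risk is at least $s$ times this last average. $\square$

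**Proof of Proposition 1, in both models.** For the upper bound we may take $\eta<c_0$. The proof of Theorem 2 uses the definition of $R$ only through $p^{-O(1)}\le R\le mB\log2/p$. Apply it with $R$ replaced by $R'=(m\bar\epsilon)^2p^{-\eta}$. Then $p^{c_0}\le R'\le R$ for large $p$, and (A1) and (A3) hold with $c_0$ replaced by $\eta/3$. The resulting threshold is $O(\sqrt{\log p/R'})=o\{p^\eta/(m\bar\epsilon)\}$.

For the lower bound, Pinsker's inequality shows that $P_0$ and $P_1$ are at total variation distance $\Delta\le\mu$. Both dominate $(1-\Delta)G$, where $G$ is their normalized minimum. Since $m\Delta\bar\epsilon\to0$, Lemma 1 gives
$$P_0^{\otimes m}(\widehat Q_l\ne0)+P_1^{\otimes m}(\widehat Q_l=0)\ge1-o(1).$$
The risk is therefore at least $1/2-o(1)$. $\square$
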